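\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\Ion}{I_{\mathrm{ion}}}
\newcommand{\Iapp}{I_{\mathrm{app}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Mh}{\widehat M}
\newcommand{\lo}{\underline{\rho}}
\newcommand{\hi}{\overline{\rho}}
\newcommand{\tn}[1]{|||#1|||}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bJ}{\mathbf{J}}

\begin{document}

\title{A sharp solvability threshold for fully implicit time discretizations of the Bidomain model with ionic current interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exact solvability condition is proven for the Newton systems of the Backward Euler Bidomain scheme with ionic current interpolation, trilinear elements on cubes of side $h$, and the consistent mass matrix. Let $\tau$ be the time step, and let the nodal slopes of the discrete membrane law range over $(q_-,q_+)$, with $q_-\ge0$. The Jacobian is invertible, up to the usual additive constant, for all such slopes and all tissues with given minimal conductivities if and only if
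\[
196\,(q_+-q_-)^2\le 27\,(q_++q_-)\,(q_++q_-+72\,\tau\sigma/h^2),
\]
where $\sigma$ is the series combination of those conductivities. The proof of necessity uses strongly conducting fibers whose direction varies inside the elements. Two further examples show that the customary hypothesis of positive slopes is insufficient. The first has physiological coefficients, again with rapidly varying fibers, and one time step has three solutions. The second has straight parallel fibers and a small cross-fiber conductivity.
\end{abstract}

\section{Introduction}

Computer simulations of cardiac excitation rest largely on the Bidomain model, a degenerate reaction-diffusion system coupled with ordinary differential equations for the membrane \cite{CPS}. Since the membrane dynamics is stiff, implicit time schemes and parallel Newton-Krylov solvers have been developed for it, both in decoupled form \cite{MP,HPS} and in monolithic form \cite{MC,H}.

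The analyses of these solvers start from the coercivity of the Jacobian. This is derived from a condition at the mesh nodes,
\begin{equation}\label{nodal}
\chi C_m+\tau\,\partial_v\Ion\ge c_1>0,
\end{equation}
which allows time steps up to about $0.37$ ms for the Rogers--McCulloch ionic model. For a decoupled scheme the derivation is immediate if the mass matrix is lumped \cite{HPS} or the reaction is integrated exactly \cite{BHPS}. Huynh \cite{H}, in her analysis of a monolithic solver preconditioned by Balancing Domain Decomposition by Constraints (BDDC), works with a third common discretization, \emph{ionic current interpolation} with the consistent mass matrix $M$. The reaction then enters the Jacobian as $M$ times a diagonal matrix, and a product of two positive definite matrices need not be positive definite.

This leads to the question of the present work: under what conditions on the nodal data is that Jacobian invertible at all?

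Our main contribution is an exact answer for cubic trilinear elements, uniform over all tissues with given minimal conductivities (Theorem \ref{main}). Strictly below an explicit threshold the Jacobian, with the gating variables eliminated, is coercive for any ionic model. Above it, the Jacobian is singular for some constant conductivity coefficients and some smooth fiber field. The same threshold decides uniqueness for the non-linear Rogers--McCulloch step in the physiological range. It also decides whether the space discretization can make a purely passive tissue unstable.

We then show that, with the coefficients of \cite{H}, $h=0.05$ cm, $\tau=0.35$ ms and a suitable fiber field, one time step has three solutions (Theorem \ref{physio}). In particular, the coercivity statement \cite[Lemma 3.1]{H} needs an additional hypothesis when $M$ is not lumped. In both of these constructions the fibers vary inside each element. Singular Jacobians also occur with straight parallel fibers, if the intracellular cross-fiber conductivity is small (Theorem \ref{straight}). On the positive side, the time step $\tau=0.05$ ms of the experiments in \cite{H} lies below the threshold for every $h$, as long as the states are physiological.

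Interpolation of the non-linearity is known elsewhere as product approximation, or as the method of interpolated coefficients \cite{CGMS,SA,LTZ}, and its classical theory concerns the limit $h\to0$. In cardiac modeling, its effect on the conduction velocity has been studied in \cite{PMSW,KSK}. The closest negative result known to us is due to Barrenechea and Knobloch \cite{BK}, who showed that interpolating a \emph{convective} flux can destroy solvability. Positivity of a mass matrix weighted by a diagonal matrix is also the criterion of \cite{BPS,C} for the $H^1$-stability of the $L^2$-projection. A sufficient condition for it follows from the Kantorovich inequality, as in Gustafson's work on operator products \cite{G}. That argument gives the sufficiency half of our theorem in the limit $\sigma=0$ (Remark \ref{other}). What we add is the exact contribution of the diffusion, and a proof that beyond the threshold one loses invertibility and not only an estimate.

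Sec.~\ref{sec:model} recalls the model, and Sec.~\ref{sec:disc} its discretization and the Jacobian system. The threshold is proved in Sec.~\ref{sec:main}. Explicit time steps and the two examples follow in Sec.~\ref{sec:ex}.

\section{The cardiac electrical model}\label{sec:model}

\subsection{Bidomain model}
In a bounded connected domain $\Omega\subset\mathbb R^3$, the intra- and extracellular potentials $u_i,u_e$, their difference $v=u_i-u_e$ and the vector $w$ of gating variables satisfy
\[
\begin{cases}
\chi C_m\,\partial_t v-\operatorname{div}(D_i\nabla u_i)+\Ion(v,w)=\Iapp^i,\\
-\chi C_m\,\partial_t v-\operatorname{div}(D_e\nabla u_e)-\Ion(v,w)=-\Iapp^e,\\
\partial_t w=R(v,w).
\end{cases}
\]
The boundary is insulated, and $\int_\Omega\Iapp^i=\int_\Omega\Iapp^e$. The potentials are determined up to a common constant, and we always count solutions modulo this constant.

Given $\sigma_m^i,\sigma_m^e>0$, we call the tensors \emph{admissible} if they are symmetric, bounded and measurable, with $D_\star\ge\sigma_m^\star I$ for $\star=i,e$. We set
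\begin{equation}\label{sigma}
\sigma=\frac{\sigma_m^i\,\sigma_m^e}{\sigma_m^i+\sigma_m^e}.
\end{equation}
All our counterexamples have the usual orthotropic form
\begin{equation}\label{ortho}
D_\star=\sigma_l^\star\,\ba_l\ba_l^T+\sigma_t^\star\,\ba_t\ba_t^T+\sigma_n^\star\,\ba_n\ba_n^T .
\end{equation}
Here the six coefficients are constant, and the orthonormal fiber frame $(\ba_l,\ba_t,\ba_n)(\mathbf x)$ is shared by the two media.

\subsection{Ionic current model}
The functions $\Ion$ and $R$ may be any $C^1$ functions. Our reference case is the Rogers--McCulloch model \cite{RM},
\[
\Ion=Gv\Big(1-\frac v{v_{th}}\Big)\Big(1-\frac v{v_p}\Big)+\eta_1vw,\qquad R=\eta_2\Big(\frac v{v_p}-w\Big).
\]
Its physiological range is $\mathcal R=(0,v_p)\times(0,1)$. We take the values and units (cm, ms, mV) of \cite{H}:
\begin{gather}
\chi C_m=1,\quad G=1.2,\quad v_{th}=13,\quad v_p=100,\quad \eta_1=4.4,\quad \eta_2=0.012,\label{par1}\\
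\sigma^i_{l,t,n}=(3,\ 0.31525,\ 0.031525)\cdot10^{-3},\qquad
\sigma^e_{l,t,n}=(2,\ 1.3514,\ 0.6757)\cdot10^{-3}.\label{par2}
\end{gather}

\section{Space discretization and implicit time scheme}\label{sec:disc}

\subsection{Space discretization}
A \emph{Cartesian mesh} is a partition of $\Omega$ into cubes of the grid $h\mathbb Z^3$. It is a \emph{box} if $\Omega=\prod_k(0,n_kh)$. Let $V_h$ be the $Q_1$ space, with nodal basis $\{\varphi_j\}$, and let $\Pi$ turn nodal values into a function of $V_h$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, and $a_\star(z,\varphi)=(D_\star\nabla z,\nabla\varphi)$. The corresponding matrices are $M$ and $A_\star$.

Let $\xi_k$ be the piecewise linear function of $x_k$ that equals $(-1)^n$ at $x_k=nh$. On each element $K$, the map $\xi=(\xi_1,\xi_2,\xi_3)$ is a similarity onto $[-1,1]^3$. For $S\subset\{1,2,3\}$ put $\xi_S=\prod_{k\in S}\xi_k\in V_h$, and denote by $c=\xi_1\xi_2\xi_3$ the checkerboard function.

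Let $\E$ be the average over the eight vertices of $K$. The $\xi_S$ are orthonormal for $\E$. For $z|_K=\sum_Sz_S\xi_S$ define $\Mh z=\sum_S3^{-|S|}z_S\xi_S$. Direct integration gives
\begin{equation}\label{elem}
(y,z)_K=|K|\,\E[y\,\Mh z],\qquad
\|\nabla z\|_K^2=|K|\sum_S\frac{12|S|}{h^2}\,3^{-|S|}z_S^2 .
\end{equation}

\subsection{Fully implicit time scheme}
For a pair $\phi=(\phi_i,\phi_e)\in V_h^2$ write $\phi_v=\phi_i-\phi_e$. Given $v^n$ and $w^n$, a Backward Euler step with ionic current interpolation seeks $u_i,u_e\in V_h$ and nodal values $w_j$ such that, for all $\phi$ and $j$,
\begin{equation}\label{step}
\begin{gathered}
\sum_{\star=i,e}\tau a_\star(u_\star,\phi_\star)+\big(\chi C_m(v-v^n)+\tau\,\Pi\Ion(v,w),\,\phi_v\big)
=\tau(\Iapp^i,\phi_i)-\tau(\Iapp^e,\phi_e),\\
w_j-\tau R(v_j,w_j)=w_j^n .
\end{gathered}
\end{equation}
In \cite{H} the gating equations are multiplied by $M$, which does not affect solvability.

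We assume throughout that $I-\tau\partial_wR$ is invertible at the nodes. The gating increments can then be eliminated from the monolithic Jacobian, node by node. What remains is the bilinear form
\begin{equation}\label{jac}
a(s,\phi)=\tau a_i(s_i,\phi_i)+\tau a_e(s_e,\phi_e)+\big(\Pi(q\,s_v),\phi_v\big),
\end{equation}
where the \emph{slopes} $q_j=q(v_j,w_j)$ are given by
\begin{equation}\label{slope}
q=\chi C_m+\tau\,\partial_v\Ion+\tau^2\,\partial_w\Ion\,(I-\tau\partial_wR)^{-1}\partial_vR .
\end{equation}
For decoupled schemes the last term is absent, and positivity of the slopes is condition \eqref{nodal}. The pair $(1,1)$ always lies in the kernel of \eqref{jac}. We call the Jacobian \emph{regular} if this pair spans the kernel, and \emph{singular} otherwise.

Suppose that the gating equation has a unique solution $w_j=W_j(v_j)$, with $W_j$ of class $C^1$. Then \eqref{step} involves the membrane only through
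\[
F_j(v)=\chi C_mv+\tau\Ion(v,W_j(v)),\qquad F_j'(v)=q(v,W_j(v)).
\]
For the Rogers--McCulloch model $W_j$ is affine and
\begin{equation}\label{cubic}
F_j(v)=b_3v^3-b_2v^2+(b_1+b_0w_j^n)\,v,
\end{equation}
where
\[
b_0=\frac{\tau\eta_1}{1+\tau\eta_2},\quad b_1=\chi C_m+\tau G,\quad
b_2=\frac{\tau G}{v_{th}}+\frac{\tau G-b_0\tau\eta_2}{v_p},\quad b_3=\frac{\tau G}{v_{th}v_p}.
\]

\subsection{Dependence of the Jacobian on the fibers}
The next lemma lets us construct examples with merely measurable fibers.

\begin{lemma}\label{smooth}
Let the tensors have the form \eqref{ortho} with a measurable frame. Suppose that \eqref{jac} has a kernel element $s$ such that $s_v$ vanishes at no node. Then the Jacobian is also singular for the same six coefficients, a $C^\infty$ frame, and slopes arbitrarily close to the given ones.
\end{lemma}

\begin{proof}
Let $y=\Pi(qs_v)$. Testing with $(1,0)$ shows that $\int y=0$. After changing the sign of $\ba_t$ where necessary, the frame is the exponential of a bounded measurable field of skew-symmetric matrices. Mollifying this field gives smooth frames whose stiffness matrices converge to $A_i$ and $A_e$.

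For these frames solve $\tau a_i(s_i',\cdot)=-(y,\cdot)$ and $\tau a_e(s_e',\cdot)=(y,\cdot)$, with the same mean values as $s_i$ and $s_e$. Then $s'\to s$. The slopes $q_j'=y_j/s'_{v,j}$ tend to $q_j$, and with these slopes $s'$ is a kernel element with $s_v'\neq0$.
\end{proof}

\section{Solvability threshold}\label{sec:main}

The estimate rests on an inequality for functions on the vertices of a cube. From now on
\[
m=\frac1{27},\qquad \gamma=\frac{(1+m)^2}{4m}=\frac{196}{27}.
\]

\begin{lemma}\label{cube}
Let $1\le\beta_0\le\beta_3$ with $\beta_0\beta_3\ge\gamma$, and put $\beta_k=\beta_0+\frac k3(\beta_3-\beta_0)$. Then every $z=\sum_Sz_S\xi_S$ satisfies
\[
\E\big[\,|z|\,|\Mh z|\,\big]\le\sum_S3^{-|S|}\beta_{|S|}\,z_S^2 .
\]
\end{lemma}

\begin{proof}
We apply Young's inequality with two weights, one on each color of the checkerboard, chosen according to $z$.

Replacing $\beta_0$ by $\beta_0'=\min\{\beta_0,\sqrt\gamma\}$ and $\beta_3$ by $\gamma/\beta_0'$ does not increase any $\beta_k$. So we may assume $\beta_0\beta_3=\gamma$. Define
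\[
t=\frac{2\beta_0}{1+m},\qquad \lo=\frac{1+mt}{1+t},\qquad \hi=\frac{1-mt}{t-1}.
\]
Then $m\beta_3=\beta_0/t^2=(1+m)/(2t)$. Since $1\le\beta_0\le\sqrt\gamma$, the numbers $A=(1+m)t-2$ and $B=1-mt^2$ are non-negative, and $1<t<1/m$.

\emph{Step 1: bounds for the weights.} We claim that
\begin{gather}
m\beta_3\le\lo\le\hi\le1/\beta_0,\label{w1}\\
\tfrac12(\hi+1/\hi)\le\beta_0,\qquad \tfrac12(\lo+m^2/\lo)\le m\beta_3.\label{w2}
\end{gather}
The first inequality in \eqref{w1} holds because $t>1$. The other two, and the first one in \eqref{w2}, follow from the identities
\[
\hi-\lo=\frac{2B}{t^2-1},\qquad
1-\beta_0\hi=\frac{A(1+mt)}{2(t-1)},\qquad
2\beta_0-\hi-\frac1\hi=\frac{AB}{(t-1)(1-mt)}.
\]
Moreover $\lo^2-m=(1-m)B/(1+t)^2$ and $1-t\lo=B/(1+t)$. Hence $\lo+m^2/\lo\le(1+m)\lo\le(1+m)/t$, which completes \eqref{w2}.

\emph{Step 2: the constant and checkerboard modes.} We show that for all real $X,Y$ there are $\rho_+,\rho_-\in[\lo,\hi]$ with
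\begin{equation}\label{two}
\Phi:=\frac14\sum_\pm\Big[\rho_\pm(X\pm Y)^2+\rho_\pm^{-1}(X\pm mY)^2\Big]\le\beta_0X^2+m\beta_3Y^2 .
\end{equation}
For equal weights $\rho_\pm=\rho$ we have
\begin{equation}\label{equal}
\Phi=\tfrac12(\rho+1/\rho)X^2+\tfrac12(\rho+m^2/\rho)Y^2 .
\end{equation}
With $\rho=\lo$ this settles the case $X=0$. By scaling and symmetry, we may now take $X=1$ and $Y\ge0$. The right-hand side of \eqref{two} equals $(1+m)Y+\beta_0(1-Y/t)^2$, while
\begin{equation}\label{squares}
\Phi=(1+m)Y+\frac{\big(\rho_+(1+Y)-(1+mY)\big)^2}{4\rho_+}
+\frac{\big(\rho_-(Y-1)-(1-mY)\big)^2}{4\rho_-}.
\end{equation}
The function $\rho^0_+(Y)=(1+mY)/(1+Y)$ decreases from $1$ to $\lo$ on $[0,t]$. The function $\rho^0_-(Y)=(1-mY)/(Y-1)$ decreases from $\hi$ to $0$ on $[t,1/m]$. So there are $Y_0\le t\le Y_1$ with $\rho^0_+(Y_0)=\hi$ and $\rho^0_-(Y_1)=\lo$. We distinguish four ranges and use \eqref{w2} in each.
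\begin{itemize}
\item[(i)] On $[Y_0,t]$ take $(\rho_+,\rho_-)=(\rho^0_+(Y),\hi)$. The first fraction in \eqref{squares} vanishes. The second equals $\frac{(1+\hi)^2}{4\hi}(1-Y/t)^2\le\beta_0(1-Y/t)^2$.
\item[(ii)] On $[t,Y_1]$ take $(\rho_+,\rho_-)=(\lo,\rho^0_-(Y))$. The second fraction vanishes. The first equals $\frac{(\lo-m)^2}{4\lo}(Y-t)^2\le m\beta_3(Y-t)^2=\beta_0(1-Y/t)^2$.
\item[(iii)] On $[0,Y_0]$ take $\rho_\pm=\hi$. By \eqref{equal}, both sides of \eqref{two} are affine in $Y^2$. The inequality holds at $Y=0$, and at $Y_0$ by (i).
\item[(iv)] On $[Y_1,\infty)$ take $\rho_\pm=\lo$. Both sides are again affine in $Y^2$. The inequality holds at $Y_1$ by (ii), and the right-hand side grows at least as fast.
\end{itemize}

\emph{Step 3: the other six modes.} Write $z=z'+z''$, where $z'=X+Yc$ collects the terms with $|S|\in\{0,3\}$. Let $\rho$ equal the weight $\rho_\pm$ of Step 2 at the vertices where $c=\pm1$. As functions on the vertices, $\rho z'$ and $\rho^{-1}\Mh z'$ lie in $\operatorname{span}\{1,c\}$, so they are orthogonal to $z''$ and $\Mh z''$. Therefore
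\[
\E\big[|z||\Mh z|\big]\le\tfrac12\E\big[\rho z^2+\rho^{-1}(\Mh z)^2\big]
=\Phi+\tfrac12\E\big[\rho\,(z'')^2+\rho^{-1}(\Mh z'')^2\big].
\]
By \eqref{w1}, $\rho\le\beta_3/\gamma$ and $\rho^{-1}\le27\beta_0/\gamma$. The last term is thus at most
\[
\sum_{|S|=1}\frac{9\beta_0+3\beta_3}{2\gamma}\,\frac{z_S^2}{3}
+\sum_{|S|=2}\frac{3\beta_0+9\beta_3}{2\gamma}\,\frac{z_S^2}{9}.
\]
Since $2\gamma>27/2$, the two coefficients are at most $\beta_1=\frac23\beta_0+\frac13\beta_3$ and $\beta_2=\frac13\beta_0+\frac23\beta_3$. Together with \eqref{two}, this proves the lemma.
\end{proof}

For $0\le q_-<q_+$ we use the notation
\[
\bar q=\frac{q_++q_-}2,\qquad r=\frac{q_+-q_-}2,\qquad \delta=\frac{\tau\sigma}{h^2},\qquad
\vartheta=\max\Big\{\frac r{\bar q},\ \frac{r\sqrt\gamma}{\sqrt{\bar q(\bar q+36\delta)}}\Big\},
\]
and $\tn{s}^2=\bar q\|s_v\|^2+\tau a_i(s_i,s_i)+\tau a_e(s_e,s_e)$. This is a norm on $V_h^2$ modulo $(1,1)$.

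\begin{theorem}\label{main}
Fix $h,\tau,\sigma_m^i,\sigma_m^e>0$ and $0\le q_-<q_+$. The Jacobian is regular on every Cartesian mesh of size $h$, for all admissible tensors and all slopes in $(q_-,q_+)$, if and only if
\begin{equation}\label{thr}
196\,(q_+-q_-)^2\le27\,(q_++q_-)\Big(q_++q_-+\frac{72\,\tau\sigma}{h^2}\Big).
\end{equation}
More precisely, the following statements hold.
\begin{itemize}
\item[(a)] On every Cartesian mesh, for admissible tensors and slopes in $[q_-,q_+]$,
\[
a(s,s)\ge(1-\vartheta)\,\tn{s}^2,\qquad |a(s,\phi)|\le(1+\sqrt{27})\,\tn{s}\ \tn{\phi}.
\]
\item[(b)] If \eqref{thr} fails, then on every box with $n_1$ large enough the Jacobian is singular for some slopes in $(q_-,q_+)$ and some tensors \eqref{ortho} with a $C^\infty$ frame and $\sigma_l^\star>\sigma_t^\star=\sigma_n^\star=\sigma_m^\star$.
\end{itemize}
\end{theorem}

Condition \eqref{thr} is equivalent to $\vartheta\le1$. It holds for \emph{every} mesh size exactly when
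\begin{equation}\label{contrast}
q_+\le\frac{14+3\sqrt3}{14-3\sqrt3}\,q_-\approx2.18\,q_- .
\end{equation}
At the other extreme $q_-=0$, it says that positivity of slopes below $q_+$ suffices for all admissible tensors exactly when $h\le\frac{18\sqrt6}{13}\sqrt{\tau\sigma/q_+}$.

\subsection{Proof of sufficiency}

The numbers $\beta_k=\vartheta(\bar q+12k\delta)/r$ satisfy the hypotheses of Lemma \ref{cube}. Since $|q_j-\bar q|\le r$, that lemma and \eqref{elem} give, on every element,
\begin{equation}\label{local}
\big|\big(\Pi((q-\bar q)z),z\big)_K\big|\le r\,|K|\,\E\big[|z||\Mh z|\big]
\le\vartheta\big(\bar q\|z\|_K^2+\tau\sigma\|\nabla z\|_K^2\big).
\end{equation}
By \eqref{sigma} and the Cauchy--Schwarz inequality, $\sigma|\nabla s_v|^2\le\sigma_m^i|\nabla s_i|^2+\sigma_m^e|\nabla s_e|^2$ pointwise. Summing \eqref{local} with $z=s_v$ yields $\big|a(s,s)-\tn{s}^2\big|\le\vartheta\,\tn{s}^2$.

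The eigenvalues of $\Mh$ lie in $[1/27,1]$, so $|(\Pi((q-\bar q)z),y)|\le r\sqrt{27}\,\|z\|\|y\|$. As $r\le\bar q$, this proves the continuity bound in (a).

Finally, assume \eqref{thr}. Finitely many slopes in $(q_-,q_+)$ lie in $[\bar q-r',\bar q+r']$ for some $0<r'<r$. For this interval $\vartheta<1$, so the Jacobian is regular by (a). \qed

\begin{remark}\label{subdomain}
Estimate \eqref{local} may be used with different values of $q_\pm$ and $\sigma$ on each element. This gives a sufficient test that can be evaluated during assembly. It also shows that (a) holds on every union of elements, and hence for the subdomain forms used by BDDC for the reduced system \eqref{jac}.
\end{remark}

\subsection{Proof of necessity}\label{sec:nec}

We have to turn a function of negative energy into a kernel element. The next two lemmas show that, for a generic potential, the fibers can be arranged to produce any discrete current that conserves charge and dissipates enough.

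Call a non-constant $z\in V_h$ \emph{rigid} if the only $\varphi\in V_h$ with $\nabla\varphi\times\nabla z=0$ almost everywhere are those in $\operatorname{span}\{1,z\}$.

\begin{lemma}\label{rigid}
On a box, the rigid functions form an open dense subset of $V_h$.
\end{lemma}

\begin{proof}
The function $z$ is rigid exactly when $\varphi\mapsto\nabla\varphi\times\nabla z$ has rank at least $\dim V_h-2$. The minors of this map are polynomials in $z$, so it is enough to find one rigid function.

Take $z=x_1+x_2+x_3$. If $\nabla\varphi\times\nabla z=0$, then $\partial_1\varphi=\partial_2\varphi=\partial_3\varphi$. On an element, $\partial_k\varphi$ does not depend on $x_k$, so this common value is constant. Thus $\varphi|_K=\lambda_Kz+d_K$. Since $z$ is non-constant on every face, continuity forces $\lambda_K$ and $d_K$ to be independent of $K$.
\end{proof}

We shall use Lyapunov's convexity theorem in the following form \cite{L}. If $\mathbf F$ is an integrable $\mathbb R^N$-valued function on a measurable subset of $\mathbb R^3$, and $0\le\lambda\le1$ is measurable, then there is a measurable set $E$ with $\int_E\mathbf F=\int\lambda\mathbf F$.

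\begin{lemma}\label{realize}
Let $z$ be rigid. Let $f$ be a linear functional on $V_h$ with $f(1)=0$ and $f(z)>\sigma\|\nabla z\|^2$. Then there are a constant $\mu>0$ and a measurable unit vector field $\ba$ such that
\[
\big((\sigma I+\mu\,\ba\ba^T)\nabla z,\nabla\varphi\big)=f(\varphi)\qquad\forall\varphi\in V_h .
\]
\end{lemma}

\begin{proof}
Put $\bg=\nabla z$ and $\alpha=f(z)/\|\bg\|^2-\sigma>0$. For bounded vector fields $\boldsymbol\omega$, consider the functionals
\[
\varphi\mapsto(\boldsymbol\omega\times\bg,\nabla\varphi)=(\boldsymbol\omega,\bg\times\nabla\varphi).
\]
They form a linear space whose common kernel is $\operatorname{span}\{1,z\}$, by rigidity. So they include every functional that vanishes on $1$ and $z$, and in particular $f-(\sigma+\alpha)(\bg,\nabla\,\cdot\,)$. Hence, for some bounded $\boldsymbol\omega$,
\[
f(\varphi)=(\sigma\bg+\bJ,\nabla\varphi),\qquad \bJ=\alpha\bg+\boldsymbol\omega\times\bg .
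\]
On the set $\{\bg\ne0\}$ we have $\bJ\cdot\bg=\alpha|\bg|^2>0$. There we use the rank-one secant formula familiar from quasi-Newton methods:
\[
\bJ=\mu'(\ba'\cdot\bg)\,\ba',\qquad \ba'=\frac{\bJ}{|\bJ|},\qquad
0<\mu'=\frac{|\bJ|^2}{\bJ\cdot\bg}\le\mu:=\frac{\alpha^2+\|\boldsymbol\omega\|_\infty^2}{\alpha}.
\]
Apply Lyapunov's theorem on this set, with $\lambda=\mu'/\mu$ and $\mathbf F_j=\mu(\ba'\cdot\bg)(\ba'\cdot\nabla\varphi_j)$. Take $\ba=\ba'$ on the resulting set $E$, and let $\ba$ be a measurable unit field orthogonal to $\bg$ elsewhere. Then $(\mu\,\ba\ba^T\bg,\nabla\varphi_j)=(\bJ,\nabla\varphi_j)$ for all $j$.
\end{proof}

We can now prove part (b). If \eqref{thr} fails, choose $0<r'<r$ with $\gamma r'^2>\bar q(\bar q+36\delta)$, and take the checkerboard slopes $q=\bar q+r'c$. Define
\[
\tilde a(z,\varphi)=\tau\sigma(\nabla z,\nabla\varphi)+(\Pi(qz),\varphi).
\]
For $z^0=1-\theta c$, formula \eqref{elem} gives on every element
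\[
|K|^{-1}\tilde a_K(z^0,z^0)=\bar q-r'(1+m)\,\theta+m(\bar q+36\delta)\,\theta^2 .
\]
The discriminant is positive, so this equals some $-\kappa<0$ for a suitable $\theta$.

A kernel element must also conserve charge, which here means $\tilde a(z,1)=0$. If $\tilde a(z^0,1)=0$, take $z=z^0$. Otherwise there is a real $d$ such that $z=\Pi\big((x_1/h-d)z^0\big)$ has this property. On an element of the layer $k\le x_1/h\le k+1$, this $z$ equals $(k-d)z^0$ plus a function with nodal values bounded by $1+|\theta|$. Hence
\[
|K|^{-1}\tilde a_K(z,z)\le-\tfrac\kappa2(k-d)^2+C,
\]
with $C$ independent of $k$, $d$ and the box. Since $\sum_{k=0}^{n_1-1}(k-d)^2\ge n_1(n_1^2-1)/12$, for large $n_1$ we obtain in both cases
\[
\tilde a(z,1)=0,\qquad \tilde a(z,z)<0 .
\]

Rigidity is unaffected by adding a constant, and $\tilde a(1,1)>0$. By Lemma \ref{rigid}, the rigid functions are therefore open and dense in the hyperplane $\tilde a(\cdot,1)=0$. So are the functions with no zero nodal value, because all coefficients in the equation of the hyperplane are positive. After a small perturbation, $z$ has both properties.

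Lemma \ref{realize} now applies to $f=-\tau^{-1}(\Pi(qz),\cdot)$. Set
\[
D_\star=\frac{\sigma_m^\star}{\sigma}(\sigma I+\mu\,\ba\ba^T),\qquad
s=\Big(\frac{\sigma}{\sigma_m^i}\,z,\ -\frac{\sigma}{\sigma_m^e}\,z\Big).
\]
Then $s_v=z$ and $a(s,\phi)=\tau f(\phi_i)-\tau f(\phi_e)+(\Pi(qz),\phi_v)=0$ for all $\phi$. Complete $\ba_l=\ba$ to a measurable frame and apply Lemma \ref{smooth}. The slopes stay in the open interval $(q_-,q_+)$, and Theorem \ref{main} is proved. \qed

\begin{remark}[Other elements]\label{other}
On an arbitrary conforming mesh, suppose that the element mass matrices $M_K$ have condition number at most $\varkappa$. The Kantorovich inequality $|z|\,|M_Kz|\le\frac{\varkappa+1}{2\sqrt\varkappa}z^TM_Kz$, used as in \cite{G}, can replace Lemma \ref{cube}. It gives regularity for slopes in $(q_-,q_+)$ whenever
\[
q_+\le\Big(\frac{\sqrt\varkappa+1}{\sqrt\varkappa-1}\Big)^2q_- .
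\]
For $\varkappa=27$ this is \eqref{contrast}.

For linear tetrahedra $\varkappa=5$, and the factor is $(7+3\sqrt5)/2\approx6.85$. No larger factor is valid for all meshes and conductivities. To see this, divide each cube of a box into the six tetrahedra around its diagonal in the direction $(1,1,1)$. On each of them, $(x_1+x_2+x_3)/h$ takes four consecutive integer values at the vertices. So this function is non-constant on every face, hence rigid, and the nodal checkerboard takes each sign twice. The proof of Sec.~\ref{sec:nec} then applies with $m=1/5$ and $\sigma$ small.
\end{remark}

\subsection{Consequences for the non-linear and semi-discrete problems}

\begin{corollary}\label{nonlin}
\begin{itemize}
\item[(a)] Suppose that the $F_j$ are defined on $\mathbb R$, that $F_j'\in[q_-,q_+]$, and that $\vartheta<1$. Then \eqref{step} has exactly one solution, on every Cartesian mesh of size $h$ and for all admissible tensors.
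\item[(b)] Consider the Rogers--McCulloch model \eqref{par1} with $\tau\le0.36$, and let $(q_-,q_+)=q(\mathcal R)$. Then \eqref{step} has at most one solution with nodal states in $\mathcal R$, for all data, all admissible tensors and all Cartesian meshes of size $h$, if and only if \eqref{thr} holds.
\end{itemize}
\end{corollary}

\begin{proof}
By the mean value theorem at each node, the difference of the residuals at $u$ and $u'$ equals $a(u-u',\cdot)$, with slopes $F_j'$ evaluated between $v_j$ and $v_j'$. In case (a), Theorem \ref{main}(a) shows that the residual is strongly monotone and Lipschitz modulo $(1,1)$. It therefore has exactly one zero.

In case (b), $q(\mathcal R)$ is an open interval because $\partial_wq>0$, and $q_->0$ by \eqref{range} below. Since $\mathcal R$ is convex and $W_j$ is affine, the intermediate slopes lie in $q(\mathcal R)$. So \eqref{thr} implies uniqueness.

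If \eqref{thr} fails, take the slopes $q_j$ and the kernel element $s$ of Theorem \ref{main}(b). Choose $\bar v_j$ and $w_j^n$ such that $(\bar v_j,W_j(\bar v_j))\in\mathcal R$ and $F_j'(\bar v_j)=q_j$. For small $\varepsilon>0$, lower $w_j^n$ by $b_3\varepsilon^2s_{v,j}^2/b_0$. By \eqref{cubic},
\[
F_j(\bar v_j+\varepsilon s_{v,j})-F_j(\bar v_j-\varepsilon s_{v,j})=2\varepsilon\,q_j\,s_{v,j}.
\]
Thus the pairs $(\bar v,0)\pm\varepsilon s$ give the same left-hand side in \eqref{step}. This functional vanishes at $\phi=(1,1)$, so it is matched by compatible applied currents in $V_h$.
\end{proof}

The loss of solvability comes from the space discretization, as the next result shows.

\begin{corollary}\label{passive}
Consider a passive membrane $\Ion=g(\mathbf x)v$ with nodal conductances in $(g_-,g_+)$, $g_-\ge0$, and the semi-discrete system
\[
\chi C_m(\partial_tv,\phi_v)+a_i(u_i,\phi_i)+a_e(u_e,\phi_e)+(\Pi(gv),\phi_v)=0\qquad\forall\phi\in V_h^2 .
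\]
If \eqref{thr} holds with $\tau=1$ and $q_\pm=g_\pm$, then $\|v(t)\|$ decays exponentially, on every Cartesian mesh of size $h$ and for all admissible tensors. Otherwise there are a box, admissible tensors and conductances in $(g_-,g_+)$ for which a solution grows exponentially.
\end{corollary}

\begin{proof}
In the first case, test with $\phi=u$ and use Theorem \ref{main}(a) on a slightly smaller interval. In the second case, \eqref{thr} still fails for $q_\pm=g_\pm+\lambda\chi C_m$ with small $\lambda>0$. Take $q$ and $s$ from Theorem \ref{main}(b), and put $g=q-\lambda\chi C_m$. Then $u=e^{\lambda t}s$ is a solution.
\end{proof}

\section{Explicit examples}\label{sec:ex}

\paragraph{Example 1: admissible time steps.}
For the parameters \eqref{par1}, the infimum of $\partial_v\Ion$ over $\mathcal R$ is its value at $(113/3,0)$, and the supremum is its value at $(100,1)$. Hence
\begin{equation}\label{range}
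-2.729<\partial_v\Ion<12.431,\qquad 0\le q-(1+\tau\,\partial_v\Ion)\le0.0528\,\tau^2\qquad\text{on }\mathcal R .
\end{equation}
Take $\sigma_m^\star=\sigma_n^\star$ from \eqref{par2}, so that $\sigma\approx3.012\cdot10^{-5}$. Solving \eqref{thr} for $\tau$ gives Table \ref{tab}. These are worst-case values over all admissible tensors. For $h\le0.004$ cm, every $\tau\le0.36$ ms is allowed.

\begin{table}[h]
\centering
\caption{Largest time step for which uniqueness holds in Corollary \ref{nonlin}(b), to two significant digits. Condition \eqref{nodal} alone would allow about $0.37$ ms for every $h$.}\label{tab}
\begin{tabular}{lccccc}
\hline
$h$ (cm) & $0.005$ & $0.01$ & $0.02$ & $0.05$ & $\to\infty$\\
$\tau$ (ms) & $0.31$ & $0.092$ & $0.070$ & $0.065$ & $0.064$\\
\hline
\end{tabular}
\end{table}

At $\tau=0.05$, \eqref{range} gives $q_+/q_-<1.88$, which satisfies \eqref{contrast}. By Remark \ref{other}, this time step is also safe on isoparametric hexahedra, provided that the determinant of each element map varies by a factor of at most $1.5$, since then $\varkappa\le40.5$.

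\paragraph{Example 2: physiological coefficients.}
Theorem \ref{main}(b) gives no upper bound for $\sigma_l^\star$. We now keep all coefficients at their tabulated values.

\begin{theorem}\label{physio}
Take the Rogers--McCulloch model with \eqref{par1} and \eqref{par2}, $\tau=0.35$, and any Cartesian mesh with $h=0.05$. There is a $C^\infty$ fiber frame with the following two properties.
\begin{itemize}
\item[(a)] The Jacobian is singular at some nodal states in $\mathcal R$ that satisfy
\[
\chi C_m+\tau\partial_v\Ion>0.04,\qquad 1-\tau\partial_wR>1,\qquad \partial_w\Ion-\partial_vR>0 .
\]
\item[(b)] For some data $(v_j^n,w_j^n)\in\mathcal R$ and zero applied currents, \eqref{step} has at least three solutions with nodal states in $\mathcal R$.
\end{itemize}
\end{theorem}

The inequalities in (a) imply the three hypotheses of \cite[Lemma 3.1]{H}.

\begin{proof}
We first work on the cube $[-1,1]^3$, with coordinates $\xi$ and integral mean $\langle\cdot\rangle$. Conductivities are measured in units of $10^{-3}$.

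\emph{Step 1: the frame.} Let
\[
U=\xi_1-2c,\qquad y=\xi_1+\tfrac95c,\qquad \bg=\nabla U=\be_1-2\nabla c,\qquad
\nu=|\nabla c\times\be_1|=|\xi_1|\sqrt{\xi_2^2+\xi_3^2}.
\]
Then $\langle\nu\rangle=\big(\sqrt2+\log(1+\sqrt2)\big)/6=0.38259\ldots$ Where $\nu\ne0$, let $\bg^\perp$ be the vector in $\operatorname{span}\{\bg,\be_1\}$ with $\bg^\perp\cdot\bg=0$, $|\bg^\perp|=|\bg|$ and $\bg^\perp\cdot\be_1>0$. We have $\bg^\perp\cdot\be_1=|\bg\times\be_1|=2\nu$, and therefore $\bg^\perp\cdot\nabla c=\nu$. For a constant angle $\theta$ put
\[
\ba_l=\frac{\sin\theta\,\bg+\cos\theta\,\bg^\perp}{|\bg|},\qquad
\ba_n=\frac{\cos\theta\,\bg-\sin\theta\,\bg^\perp}{|\bg|},\qquad \ba_t=\ba_n\times\ba_l .
\]
With $T=\tan\theta$, this gives
\[
D_i\bg=\alpha\bg+\beta\bg^\perp,\qquad
\alpha=\frac{\sigma_n^i+\sigma_l^iT^2}{1+T^2},\qquad
\beta=\frac{(\sigma_l^i-\sigma_n^i)\,T}{1+T^2}.
\]
The ratio $\beta/\alpha$ is below $3.76$ at $T=0.049$ and above $3.80$ at $T=0.05$. We choose $T$ in between so that $\beta/\alpha=13/(9\langle\nu\rangle)=3.775\ldots$ Then $0.03863<\alpha<0.03893$, and
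\[
2.20<\lambda:=\frac{3}{35\alpha}<2.22 .
\]

\emph{Step 2: the two potentials.} Let $\psi_\star\in Q_1$ be the mean-zero solution of
\begin{equation}\label{cell}
\langle D_\star\nabla\psi_\star\cdot\nabla\varphi\rangle=\langle y\varphi\rangle\qquad\forall\varphi\in Q_1 .
\end{equation}
The functions $\xi_1$ and $c$ are odd under $\mathsf R=\operatorname{diag}(-1,1,1)$ and even under $\mathsf R=\operatorname{diag}(1,-1,-1)$. No other monomial $\xi_S$ has these parities. For both maps, $\bg(\mathsf R\xi)=\pm\mathsf R\bg(\xi)$, and $\bg^\perp$ transforms with the same sign. So $D_\star(\mathsf R\xi)=\mathsf RD_\star(\xi)\mathsf R$, and monomials with different parities are orthogonal for both sides of \eqref{cell}. Hence $\psi_\star\in\operatorname{span}\{\xi_1,c\}$, and it suffices to test with these two functions.

We have $\langle y\xi_1\rangle=\frac13$, $\langle yc\rangle=\frac1{15}$, $\langle\nabla c\rangle=0$ and $\langle|\nabla c|^2\rangle=\frac13$. Also
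\[
\langle D_i\bg\cdot\be_1\rangle=\alpha+2\beta\langle\nu\rangle=\tfrac{35}9\alpha,\qquad
\langle D_i\bg\cdot\nabla c\rangle=-\tfrac23\alpha+\beta\langle\nu\rangle=\tfrac79\alpha .
\]
It follows that $\psi_i=\lambda U$.

For the second medium an estimate is enough. Write $\psi_e=p_1\xi_1+p_2c$ and $N^2=p_1^2+p_2^2/3$. Testing \eqref{cell} with $\psi_e$ gives
\[
0.6757\,N^2\le\frac{p_1}3+\frac{p_2}{15}\le\frac{\sqrt{28}}{15}\,N .
\]
So at the vertices $|\psi_e|\le|p_1|+|p_2|\le2N<1.05$.

\emph{Step 3: the slopes.} Transport the frame and the functions $y,\psi_i,\psi_e$ to every element by the map $\xi$ of Sec.~\ref{sec:disc}. The transported functions belong to $V_h$. Let $\Lambda=4\tau h^{-2}\cdot10^{-3}=0.56$ and $s=(-\psi_i,\psi_e)/\Lambda$. By \eqref{cell}, element by element, $\tau a_i(s_i,\cdot)=-(y,\cdot)$ and $\tau a_e(s_e,\cdot)=(y,\cdot)$. Thus $s$ is a kernel element for the slopes
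\[
q_j=-\frac{\Lambda\,y_j}{(\psi_i+\psi_e)_j}.
\]
By oddness it suffices to look at the nodes with $\xi_1=1$. Where $c=1$, we have $y=2.8$ and $-(\psi_i+\psi_e)\in(1.15,\,3.27)$. Where $c=-1$, we have $y=-0.8$ and $\psi_i+\psi_e\in(5.55,\,7.71)$. So $s_v$ vanishes at no node, and
\begin{equation}\label{qrange}
0.058<q_j<1.37\qquad\text{for all }j .
\end{equation}
By Lemma \ref{smooth} we may take the frame smooth and keep \eqref{qrange}. We still call $s$ the kernel element.

\emph{Step 4: the data.} All the cubics \eqref{cubic} have the same inflection point $\bar v=b_2/(3b_3)\approx37.60$. At this point
\[
F_j'(\bar v)=0.0497\ldots+b_0w_j^n,\qquad F_j(\bar v)=\bar v\,(0.506\ldots+b_0w_j^n),\qquad b_0=1.533\ldots
\]
By \eqref{qrange}, for all small $\varepsilon\ge0$ there are $w_j^n\in(0,1)$ with $F_j'(\bar v)+b_3\varepsilon^2s_{v,j}^2=q_j$.

For $\varepsilon=0$, the states $(\bar v,W_j(\bar v))\in\mathcal R$ have slopes $q_j$. The first inequality in (a) follows from \eqref{range}, and the other two from $\eta_2>0$ and $\eta_1\bar v>\eta_2/v_p$.

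For small $\varepsilon>0$ put $v_j^n=F_j(\bar v)\in(19,77)$. For $k=-1,0,1$ we have
\[
F_j(\bar v+k\varepsilon s_{v,j})-v_j^n=k\varepsilon\,q_j\,s_{v,j}.
\]
So the three pairs $(u_i,u_e)=(\bar v,0)+k\varepsilon s$, with $w_j=W_j(v_j)$, solve \eqref{step} without applied currents.
\end{proof}

In this example $F_j'>0.049$ on all of $\mathbb R$. With a lumped mass matrix the residual would be strongly monotone, and the same data would give exactly one solution.

\paragraph{Example 3: straight fibers.}
Finally we consider constant tensors. The outcome depends on the direction of the fibers relative to the mesh.

\begin{theorem}\label{straight}
Let $\Omega$ be a box, with arbitrary $h,\tau>0$.
\begin{itemize}
\item[(a)] If $D_i$ and $D_e$ are constant, diagonal and positive definite, the Jacobian is regular for all positive slopes.
\item[(b)] Let $\ba_l$ be parallel to $(1,\mu,0)$, and let $\ba_t=\be_3$. Suppose that there are integers $1\le k_1\le n_1-2$ and $1\le k_2\le n_2-1$ with
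\begin{equation}\label{dioph}
k_2-\tfrac13<k_1\mu<k_2 .
\end{equation}
Fix $q_+>0$ and all conductivity coefficients except $\sigma_n^i$. For every sufficiently small $\sigma_n^i>0$, the Jacobian is singular for some slopes in $(0,q_+)$.
\end{itemize}
\end{theorem}

Condition \eqref{dioph} asks for a multiple of $\mu$ with fractional part above $2/3$. On large boxes it therefore holds for every $\mu>0$ such that neither $2\mu$ nor $3\mu$ is an integer. For $\mu=3/4$, a mesh of $3\times2\times1$ elements is enough.

\begin{proof}
(a) Let $M_k$, $L_k$ and $K_k$ be the one-dimensional mass, lumped mass and stiffness matrices in direction $k$, and let $L=L_1\otimes L_2\otimes L_3$. From $L_k=M_k+\frac{h^2}6K_k$ we get
\[
L_kM_k^{-1}K_k=K_k+\tfrac{h^2}6K_kM_k^{-1}K_k .
\]
The matrix $LM^{-1}A_\star$ is a positive combination of $(L_1M_1^{-1}K_1)\otimes L_2\otimes L_3$ and its two analogues. So it is symmetric positive semidefinite, and its kernel consists of the constants.

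With $Q=\operatorname{diag}(q_j)$, a kernel element satisfies $\tau A_is_i=-MQs_v$ and $\tau A_es_e=MQs_v$. Multiply these by $s_i^TLM^{-1}$ and $s_e^TLM^{-1}$, and add:
\[
\tau s_i^TLM^{-1}A_is_i+\tau s_e^TLM^{-1}A_es_e+s_v^TLQs_v=0 .
\]
All three terms vanish, so $s$ is a multiple of $(1,1)$.

(b) We seek potentials and slopes independent of $x_3$. The form \eqref{jac} then sees only the $x_3$-average of the test functions, so we may work in two dimensions.

Consider the boundary node $P=(h,0)$ and the interior node $P'=((k_1+1)h,k_2h)$. Define
\[
y=\frac{\varphi_P}{\int\varphi_P}-\frac{\varphi_{P'}}{\int\varphi_{P'}},\qquad \zeta=x_2-\mu x_1 .
\]
The centroid of $\varphi_{P'}$ is $P'$, whereas that of $\varphi_P$ is $(h,h/3)$. By \eqref{dioph}, the nodes and their centroids lie in opposite order across the fibers:
\begin{equation}\label{order}
\zeta(P)-\zeta(P')=h(k_1\mu-k_2)<0<h\big(k_1\mu-k_2+\tfrac13\big)=(y,\zeta).
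\end{equation}

Let $\psi_\star$ solve $\tau a_\star(\psi_\star,\cdot)=(y,\cdot)$. Write $a_i=a^0+\sigma_n^ia^1$, where $a^0$ is the longitudinal part. A bilinear function that is constant along $\ba_l$ is an affine function of $\zeta$. As $\zeta$ is non-constant on every mesh edge, the kernel of $a^0$ is $\operatorname{span}\{1,\zeta\}$.

Decompose $\psi_i=\lambda\zeta+\psi'$ with $a^1(\psi',\zeta)=0$. Testing with $\psi'$ shows that $\psi'$ stays bounded, modulo constants, as $\sigma_n^i\to0$. Testing with $\zeta$ gives
\[
\lambda=\frac{(y,\zeta)}{\tau\,\sigma_n^i\,a^1(\zeta,\zeta)}\longrightarrow+\infty .
\]
The function $\psi_e$ does not depend on $\sigma_n^i$. Put $s=(-\psi_i,\psi_e)$, and fix the free constant in $\psi_i$ so that $s_v(P)=-s_v(P')$. By \eqref{order}, $s_v(P)\to+\infty$. For small $\sigma_n^i$, the slopes $q_P=y(P)/s_v(P)$ and $q_{P'}=y(P')/s_v(P')$ therefore lie in $(0,q_+)$. If all other slopes are zero, $s$ is a kernel element.

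It remains to make the other slopes positive. Let $a_\eta$ be the form \eqref{jac} with slope $q_P$ at $P$, slope $0$ at $P'$, and slope $\eta$ elsewhere. Consider the problem
\[
a_\eta(s^\eta,\phi)=-y(P')\,(\varphi_{P'},\phi_v)\qquad\forall\phi .
\]
For $\eta=0$ it is solved by $s$, and it is regular. Indeed, if $s'$ is in the kernel, testing with $(1,0)$ gives $s_v'(P)=0$, so $s_i'$ and $s_e'$ are equal constants. Hence $s^\eta$ exists for small $\eta>0$ and tends to $s$ modulo $(1,1)$. Assigning to $P'$ the slope $y(P')/s_v^\eta(P')\in(0,q_+)$ makes $s^\eta$ a kernel element, with all slopes in $(0,q_+)$.
\end{proof}

\section{Conclusion}

For cubic trilinear elements with ionic current interpolation and the consistent mass matrix, we have determined exactly when the Jacobian of the fully implicit Bidomain step is regular for all tissues with given minimal conductivities. The largest slope of the membrane law matters as well as the smallest. Condition \eqref{thr}, or its elementwise version in Remark \ref{subdomain}, supplies the hypothesis that is missing from \eqref{nodal}. With a lumped mass matrix, positive slopes suffice.

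Our singular examples have either fibers that vary within the elements or a small cross-fiber conductivity. We have not decided whether positive slopes can give a singular Jacobian when the coefficients \eqref{par2} are combined with slowly rotating fibers.

\end{document}
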